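# Holistic or Segmented Allocation: A Short Proof of the Tradeoff under Biased Evaluators

Claude

*Autonomous unpublished manuscript*

## Abstract

In hiring and admissions, the work of evaluation can be divided by applicant (**holistic** allocation) or by attribute (**segmented** allocation). Wang, Baharav, Shah, Woolley and Ravi (2022) determined, in a model with two possibly biased evaluators, which scheme misses the best applicant less often. Their proof combines a case analysis of conditional errors with an asymptotic theorem of Kleinberg and Raghavan on power-law order statistics. We give a shorter, self-contained proof of the full result. The errors are compared through a single random multiplier, and the asymptotic theorem is replaced by an exact formula that follows from symmetry. No integral is computed or estimated. The proof also covers the critical power-law parameter, which the earlier argument leaves undecided.

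## 1 Introduction

A committee that shares out its workload also shares out the biases of its members. Under ***holistic*** allocation, a biased evaluator controls the entire score of some applicants. Under ***segmented*** allocation, the same evaluator controls part of the score of every applicant. It is not obvious which does more harm.

Theorem 1 of Wang et al. (2022) answers this question for two evaluators and two attributes. If bias affects one attribute, segmented allocation is never worse. If extreme bias affects both, the answer depends on the probability that the best disadvantaged applicant is more than twice as good as the best advantaged one. For large pools with power-law qualities, this gives a sharp threshold on the exponent. Here we ask *whether the whole theorem, including the threshold, can be derived from symmetry and basic probability*.

We show that it can. The main observation is that halving the qualities of a power-law group has the same effect on the competition as removing each member independently with a fixed probability and treating the rest fairly. The group's chance of winning is therefore its expected share of the remaining pool.

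We now relate our argument to earlier work. The model and the theorem are due to Wang et al. (2022), whose proof is the only one we know of. We keep two of their observations: an advantaged best applicant is never missed, and segmented allocation preserves the order within each group. The multiplicative model of bias, and the limiting probability that we rederive, are due to Kleinberg and Raghavan (2018). The closest precedent for our main step is Celis, Mehrotra and Vishnoi (2020, proof of Theorem 3.3). For uniformly distributed utilities, they condition on a binomial count so that the remaining scores of both groups are identically distributed. We apply this device to the upper tail of a power law, where it rests on the classical memoryless property of the exponential distribution, in multiplicative form. No result from these papers is assumed in our proof.

## 2 Theoretical Background

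The original proof has two components. We describe each and say what replaces it.

### 2.1 Comparing the Errors

Wang et al. condition on the best applicant being disadvantaged, and then on exactly one evaluator being biased. They work out four conditional errors, one for each scheme in each part of the theorem. In three of these they split further according to what the biased evaluator is assigned. Finally, they remove the conditioning.

We instead record the factor by which the best disadvantaged applicant is discounted. Its distribution can be read off the model. One inequality then gives the first part of the theorem, and one subtraction gives the formula in the second.

### 2.2 Locating the Threshold

For the power law, Wang et al. invoke Theorem B.3 of Kleinberg and Raghavan (2018), which belongs to an analysis based on approximating integrals of order-statistic densities. For $n$ applicants, it supplies the relevant probability up to a factor $1\pm O((\ln n)^2/n)$. At the critical parameter, the limit of this probability is exactly the break-even value, so a two-sided estimate cannot tell which scheme is better.

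We express the probability exactly as the expectation of a concave function of a binomial variable. The law of large numbers gives one direction of the threshold. Jensen's inequality gives the other, including the critical parameter.

## 3 Modeling Framework

We use the model of Wang et al. (2022).

**Notation.** There are $n=2m$ applicants, of whom $m$ are advantaged and $m$ are disadvantaged. Applicant $i$ has two attributes with a common true value $x_i$. We write $X_{\mathrm a}$ and $X_{\mathrm d}$ for the largest values in the advantaged and disadvantaged groups.

**Metric.** Each attribute is evaluated once. An applicant's *score* is the mean of the two reported numbers, and the applicant with the highest score is selected. The *error* is the probability that this is not the applicant with the highest value.

**Data generation.** The values are i.i.d. from a continuous distribution $\mathcal D$ on $[0,\infty)$. The power law with parameter $\delta>0$ is the special case with $\mathbb P(x_i>t)=t^{-(1+\delta)}$ for $t\ge1$.

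## 4 Methods and Results

**Formulation.** There are two evaluators. Holistic allocation gives each of them both attributes of half the applicants, and segmented allocation gives each of them one attribute of every applicant. Assignments are uniformly random. Each evaluator is biased with probability $\gamma\in(0,1)$, independently of the other evaluator, the values and the assignment.

One or both attributes are *protected*. On a protected attribute of a disadvantaged applicant $i$, a biased evaluator reports $\beta x_i$, where $\beta\in[0,1)$. All other reports equal the true value. We denote the errors of the two schemes by $e_{\mathrm{hol}}$ and $e_{\mathrm{seg}}$.

**Theoretical results.** The comparison is governed by
$$
p:=\mathbb P(X_{\mathrm d}>2X_{\mathrm a}),
$$
which by definition depends only on $n$ and $\mathcal D$.

**Theorem 1** (Wang et al. 2022). *In the model above, the following hold for every $\gamma\in(0,1)$.*

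*(a) If exactly one attribute is protected, then $e_{\mathrm{seg}}\le e_{\mathrm{hol}}$ for every $\beta\in[0,1)$.*

*(b) If both attributes are protected and $\beta=0$, then*
$$
e_{\mathrm{hol}}-e_{\mathrm{seg}}=\frac{\gamma(1-\gamma)}{2}\,(4p-1). \tag{1}
$$
*Thus $e_{\mathrm{seg}}<e_{\mathrm{hol}}$ if and only if $p>1/4$. When $\mathcal D$ is the power law with a fixed parameter $\delta$, this holds for all sufficiently large $n$ if and only if*
$$
\delta<\frac{\log 3}{\log 2}-1. \tag{2}
$$

Appendix A contains the complete proof. It gives slightly more than is stated: when (2) fails, holistic allocation is strictly better for *every* even $n$.

## 5 Discussion

The proof explains the constant in (2). When their values are halved, a fraction of about $q=2^{-(1+\delta)}$ of the disadvantaged applicants stay in contention, and they compete on equal terms with the advantaged group. By (1), segmented allocation is better when they win more than a quarter of the time. In a large pool this requires more than one of them for every three advantaged applicants, that is, $q>1/3$.

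Two settings beyond Theorem 1 would need further arguments:

- If both attributes are protected and $\beta>0$, a discounted applicant under holistic allocation can beat the whole advantaged group and still lose within the disadvantaged group. Inequality (3) below remains valid, but it no longer determines the holistic error.
- If the two attributes have different values, segmented allocation can reorder the disadvantaged group, so one multiplier no longer describes its effect.

## Appendix A: Proof of Theorem 1

Each score is the applicant's value times a *multiplier* from a finite subset of $[0,1]$, and advantaged applicants have multiplier $1$. Since $\mathcal D$ is continuous, almost surely the values are positive and distinct and no two positive scores are equal.

Let $T$ be the multiplier of the best disadvantaged applicant. Whatever the values and the assignment, each evaluator of this applicant is independently biased with probability $\gamma$. Hence $T$ is independent of the values.

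No score exceeds the corresponding value, so a best applicant with multiplier $1$ is always selected. An error therefore occurs exactly when $X_{\mathrm a}<X_{\mathrm d}$ and the score $TX_{\mathrm d}$ is beaten, either by $X_{\mathrm a}$ or by the score of another disadvantaged applicant. The latter is impossible under segmented allocation, where all disadvantaged applicants have the same multiplier. So the error $e$ of either scheme satisfies
$$
e\ \ge\ \mathbb P(TX_{\mathrm d}<X_{\mathrm a}<X_{\mathrm d}),
\quad\text{with equality for segmented allocation.} \tag{3}
$$

### A.1 Proof of Theorem 1(a)

Under both schemes, $T=(1+\beta)/2$ with probability $\gamma$, and $T=1$ otherwise. The right side of (3) is thus the same for both, and $e_{\mathrm{seg}}\le e_{\mathrm{hol}}$. ∎

### A.2 Proof of Theorem 1(b)

**Errors of the two schemes.** By symmetry, $\mathbb P(X_{\mathrm a}<X_{\mathrm d})=1/2$.

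Under holistic allocation, $T=0$ with probability $\gamma$, and $T=1$ otherwise. An error occurs exactly when $T=0$ and $X_{\mathrm a}<X_{\mathrm d}$, so $e_{\mathrm{hol}}=\gamma/2$.

Under segmented allocation, $T=0$ with probability $\gamma^2$, $T=1/2$ with probability $2\gamma(1-\gamma)$, and $T=1$ otherwise. By (3),
$$
e_{\mathrm{seg}}=\frac{\gamma^2}{2}+2\gamma(1-\gamma)\Big(\frac12-p\Big).
$$
Subtracting gives (1), and hence the criterion $p>1/4$.

**Threshold for the power law.** Let $q=2^{-(1+\delta)}$. Call a disadvantaged applicant a *contender* if their value exceeds $2$. The number $K$ of contenders is $\mathrm{Binomial}(m,q)$. For $t\ge1$,
$$
\mathbb P(x_i/2>t\mid x_i>2)=\frac{(2t)^{-(1+\delta)}}{2^{-(1+\delta)}}=t^{-(1+\delta)}.
$$
So, given the set of contenders, their $K$ halved values and the $m$ advantaged values are i.i.d., and each is equally likely to be the largest. Since $X_{\mathrm a}\ge1$, we have $X_{\mathrm d}>2X_{\mathrm a}$ exactly when the largest belongs to a contender. Therefore
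$$
p=\mathbb E\Big[\frac{K}{K+m}\Big]=\mathbb E\big[f(K/m)\big],
\qquad\text{where } f(u)=\frac{u}{1+u}. \tag{4}
$$

Condition (2) says that $q>1/3$, or equivalently $f(q)>1/4$.

- Suppose (2) holds. Since $f$ is bounded and continuous on $[0,1]$, the law of large numbers gives $p\to f(q)$. Hence $p>1/4$ for all large $n$.
- Suppose (2) fails. Since $f$ is strictly concave and $K$ is not constant, Jensen's inequality gives $p<f(q)\le1/4$ for every $n=2m$. ∎
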